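# Cutting Planes for Kernels: One Arc Beyond the Kernel Ideal Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Chen, and Zang proved that the nonnegativity, stability, and domination inequalities describe the kernel polytope of every induced subgraph of a digraph exactly when the digraph contains no odd cycle, gear, or ring. Such digraphs are called kernel ideal. We study how far Chvátal–Gomory cuts extend this description among digraphs with no odd cycle. If rings are allowed but gears are not, one round of cuts suffices. If gears are allowed, $\Omega(n^2)$ rounds may be needed on $n$ vertices. This happens in an explicit bipartite digraph of treewidth two that becomes kernel ideal when one arc is deleted. For digraphs one arc away from being kernel ideal and integral weights bounded by $W$, where $n^{30}\le W\le 2^n$, the worst-case number of rounds needed to reach the minimum weight of a kernel is $\Theta(n\log W)$. We also show that, for each fixed $\Delta\ge3$, the best polynomial-time approximation ratio for a smallest kernel in planar bipartite digraphs of maximum degree at most $\Delta$ is $\Delta/2$, unless $P=NP$.

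**MSC subject classification.** Primary: 90C10, 90C27, 90C57.

**Key words.** Digraph, kernel, polytope, Chvátal rank, approximation.

## 1 Introduction

Our digraphs have no loops and, unless we say otherwise, no parallel arcs. Two opposite arcs are allowed and form a *digon*. Paths and cycles in a digraph are directed. A digraph is *even* if all its cycles have even length. The degree of a vertex is its in-degree plus its out-degree. Planarity, bipartiteness, and treewidth refer to the underlying simple graph. We write $N^+(v)$ and $N^-(v)$ for the sets of out-neighbors and in-neighbors of $v$, and $x(U)$ for $\sum_{u\in U}x(u)$.

A *kernel* of $G=(V,A)$ is a set $K$ of pairwise nonadjacent vertices such that every other vertex has an out-neighbor in $K$. The incidence vectors of kernels are the integral solutions of the following system $\pi(G)$:

$$
\begin{aligned}
0\le x(v)&\le 1 &&\forall\, v\in V,\\
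x(u)+x(v)&\le 1 &&\forall\, (u,v)\in A,\\
x(v)+x(N^+(v))&\ge 1 &&\forall\, v\in V.
\end{aligned}
$$

The last two families are the *stability* and *domination* inequalities. Let $FK(G)$ be the polytope defined by $\pi(G)$, and let $K(G)$ be the convex hull of its integral points. Following [3], $G$ is *kernel ideal* if $K(H)=FK(H)$ for all induced subgraphs $H$. It is *kernel Mengerian* if $\pi(H)$ is totally dual integral (TDI) for all of them.

Two kinds of obstruction are needed to characterize these digraphs. A *circuit* is an orientation of an undirected cycle other than a directed cycle; a pair of parallel arcs also counts as one. Take a circuit and, for each of its sinks $t$, a new cycle $O_t$. Attach $t$ to $O_t$ in one of three ways:

- merge $t$ with a vertex of $O_t$;
- add a new path from $t$ to $O_t$;
- remove $t$, and let the two arcs that entered it end at different vertices of $O_t$.

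If the result is even and has no parallel arcs, it is a *gear*. A gear has no sink, and its underlying simple graph is not a forest.

Next take a cycle $C$ with vertices $s_1,t_1,s_2,t_2$ in this cyclic order, such that $s_i\ne t_i$ and the segment $C[s_1,s_2]$ has odd length. We allow $t_1=s_2$ and $t_2=s_1$. Add a new path from $s_i$ to $t_i$ for $i=1,2$. If the result is even and has no parallel arcs, it is a *ring*.

**Theorem 1.1.** [3] *A digraph is kernel ideal if and only if it is kernel Mengerian, and this holds if and only if it has no odd cycle, gear, or ring as a subgraph.*

Xiao [13] obtained a related characterization for clique-acyclic orientations of line multigraphs, with clique inequalities added.

Chen, Chen, and Zang [3] also proved that finding a smallest kernel is NP-hard in planar bipartite digraphs of maximum degree at most three. Our first result gives the exact approximation threshold, which is $3/2$ in their setting.

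**Theorem 1.2.** *Fix an integer $\Delta\ge3$ and a number $\epsilon$ with $0<\epsilon\le1/2$.*

*(i) In a bipartite digraph of maximum degree at most $\Delta$, a kernel of size at most $\frac\Delta2\min\{x(V):x\in FK(G)\}$ can be found in polynomial time.*

*(ii) In planar bipartite digraphs of maximum degree at most $\Delta$, it is NP-hard to approximate the minimum size of a kernel within a factor of $\Delta/2-\epsilon$. In some of these digraphs, that size exceeds $(\Delta/2-\epsilon)\min\{x(V):x\in FK(G)\}$.*

Dunne [7] showed, in the language of argumentation, that it is NP-complete to decide whether two given vertices of a bipartite digraph lie in a common kernel. We need a planar version of bounded degree. To obtain it we thread lines through subdivided edges, an idea used by Pilz [9].

Our main concern is Theorem 1.1. The standard way to extend a polyhedral description is to add cutting planes. The *closure* of a rational polytope $P\subseteq\mathbb R^V$ is

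$$P'=\Big\{x:\ a^Tx\ge\big\lceil \min_{y\in P}a^Ty\big\rceil\ \text{ for all } a\in\mathbb Z^V\Big\},$$

with $\emptyset'=\emptyset$. Put $P^{(0)}=P$ and $P^{(j+1)}=(P^{(j)})'$. After finitely many rounds this process reaches the convex hull of the integral points of $P$ [4, 12]. The least such number of rounds is the *Chvátal rank* of $P$.

One may hope that few rounds suffice when the conditions of Theorem 1.1 are violated only slightly. For rings this is true.

**Theorem 1.3.** *Let $G$ be an even digraph with no gear. Then $FK(G)$ has Chvátal rank at most one. If $G$ also has no sink, then a TDI system defining $K(G)$ is obtained from $\pi(G)$ by adding $x(u)+x(v)\ge1$ for every arc $(u,v)$ of every strongly connected component that contains a ring.*

For gears it fails, even when one arc meets all of them. Call $G$ *nearly ideal* if $G\backslash e$ is kernel ideal for some arc $e$. Our main theorem is the following.

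**Theorem 1.4.** *Let $m$ be a positive multiple of $20$, and let $k$ be an integer with $1\le k\le2^{m/2}$. There are an explicit digraph $G=(V,A)$ with $|V|\le510km$ and a weight function $w\in\{0,1,\dots,2^{14m}\}^V$ with the following properties.*

*(i) $G$ is bipartite and nearly ideal, contains no ring, and has treewidth two.*

*(ii) Let $P\supseteq K(G)$ be a rational polytope defined by inequalities whose coefficient vectors are integral, with entries of absolute value at most $2^{5m}$. Then*

$$\min\{w^Tx:x\in P^{(j)}\}<\min\{w^Tx:x\in K(G)\}\qquad\text{for all } 0\le j\le km^2/2000 .$$

Take $k=1$ and $n=|V|$. Then $FK(G)$ has Chvátal rank $\Omega(n^2)$, although $\pi(G\backslash e)$ is TDI. The bound survives if we first add all valid inequalities with integral coefficients of absolute value at most $2^{n/102}$. In particular, these inequalities do not define $K(G)$. Treewidth two is the least possible, because a digraph of treewidth one contains none of the obstructions in Theorem 1.1.

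The dependence on the weights is also best possible. Consider all nearly ideal digraphs with at most $n$ vertices that have a kernel, and all integral $w$ with $\|w\|_\infty\le W$. Let $R(n,W)$ be the least $j$ such that the minimum of $w^Tx$ over $FK(G)^{(j)}$ always equals the minimum weight of a kernel.

**Theorem 1.5.** *For all $W\ge1$ we have $R(n,W)\le2n(1+\log_2W)$. For large $n$ and $n^{30}\le W\le2^n$ we have $R(n,W)=\Theta(n\log W)$, with absolute constants.*

Thus polynomially bounded weights already force a superlinear number of rounds.

Let us compare these bounds with earlier work. Chvátal, Cook, and Hartmann [5] proved lower bounds, at most linear in the dimension, for several standard relaxations. Eisenbrand and Schulz [8] proved that every polytope in $[0,1]^n$ has rank $O(n^2\log n)$, and our upper bound uses their scaling argument. A recent preprint of Del Pia [6] improves this to $O(n^2)$. By that result, which our proofs do not use, one arc can raise the rank from zero to the largest order possible in the unit cube.

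The closest work is that of Rothvoß and Sanità [11]. They obtained rank $\Omega(n^2)$ for the convex hull of a semi-random knapsack polytope and one fractional point. We follow their strategy of tracking a segment through the rounds and showing that only long integral vectors can cut it. Their polytope is not given by a short system with small coefficients, whereas our $\pi(G)$ has $O(n)$ inequalities with 0/1 coefficients. The work here lies in producing the arithmetic obstruction from local constraints on a forest plus one vertex. Large facet coefficients are not enough for this: the general estimate in [1] turns coefficients of size $2^{\Omega(n)}$ into a rank bound of only $\Omega(n/\log n)$.

Our weight function comes from a counting argument, and Theorem 1.3 assumes that there is no odd cycle. This leaves two questions.

**Problem 1.1.** *Can weights as in Theorem 1.4 be constructed in deterministic polynomial time?*

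**Problem 1.2.** *Is the Chvátal rank of $FK(G)$ bounded over all digraphs with no gear?*

## 2 Complexity

If $a$ is a sink of $G$, then $\pi(G)$ forces $x(a)=1$ and $x=0$ on $N^-(a)$. After this substitution, the system is equivalent to $\pi(G\backslash(\{a\}\cup N^-(a)))$; this is Reduction 1 of [3]. Repeat the step until no sink is left. Let $G^\circ$ be the remaining induced subgraph, possibly empty, and let $I$ be the set of removed sinks. Then

(2.1) $FK(G)$ consists of the vectors of $FK(G^\circ)$, extended by $1$ on $I$ and by $0$ on the other removed vertices.

**Proof of Theorem 1.2.** (i) Let $G^\circ$ have $n^\circ$ vertices. It has no sink, so both of its color classes are kernels. By (2.1), the smaller class together with $I$ is a kernel of $G$ of size at most $|I|+n^\circ/2$.

Every in-degree in $G^\circ$ is at most $\Delta-1$. Summing the domination inequalities of $G^\circ$ therefore gives $x(V)\ge|I|+n^\circ/\Delta$ for all $x\in FK(G)$. This proves (i).

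(ii) We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [2]. Each clause has at most three literals, all positive or all negative. The formula comes with a crossing-free drawing in which the variables are disjoint segments of the horizontal axis. Positive clauses are horizontal segments above the axis, and negative clauses are horizontal segments below it. Vertical *legs* join the clauses to their variables.

Stretch the drawing so that all clauses have odd integral heights, of absolute value at most some $h_0$ linear in the number of clauses. Draw the horizontal lines at the integral heights $h$ with $1\le|h|\le h_0$. Call a line *positive* if $h$ is positive and odd, or negative and even. Call the other lines *negative*. Every clause lies on a line of its own sign.

The lines cut a leg from a variable $u$ to a clause at height $h$ into $|h|$ pieces. Label the pieces $u_1=u,u_2,\dots,u_{|h|}$, starting at the axis, where all labels but the first are new variables. In the clause, replace $u$ by $u_{|h|}$. Where the pieces $u_j$ and $u_{j+1}$ meet, place the *crossing clause* $u_j\vee u_{j+1}$ if the line is positive, and $\bar u_j\vee\bar u_{j+1}$ otherwise.

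(1) The new formula is satisfiable if and only if the original one is.

Indeed, the crossing clauses give $u_{|h|}\Rightarrow u$ above the axis and $\bar u_{|h|}\Rightarrow\bar u$ below it. Conversely, alternating values along a leg satisfy its crossing clauses and give $u_{|h|}=u$.

A *network* is an acyclic digraph whose sinks are Boolean variables and whose other vertices are gates. A *copy gate* has one out-neighbor and takes its value. An *AND gate* or *OR gate* has two out-neighbors, takes their conjunction or disjunction, and has in-degree at most one.

(2) In polynomial time we can build a planar network with two sources $s,t$ such that some assignment gives $s=1$ and $t=0$ if and only if the formula is satisfiable.

Let $C_1,\dots,C_p$ be the clauses on a positive line, from right to left. Put a new variable $z_0$ to the right of the whole drawing on this line. Put a copy gate $z_j$ just to the left of $C_j$, and make it compute $z_{j-1}\wedge C_j$ as follows.

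- If $C_j$ is an original clause, its legs all come from below. Combine them by OR gates below the line, and combine the result with $z_{j-1}$ by an AND gate on the line.
- If $C_j=a\vee b$ is a crossing clause, use $(z_{j-1}\wedge a)\vee(z_{j-1}\wedge b)$. Place one AND gate on each side of the line and the OR gate on the line.

Neither step creates a crossing. Treat the negative lines in the same way, with left and right, above and below, and AND and OR interchanged. The last vertex of a negative line then has value $0$ exactly when its starting variable is $0$ and all its clauses hold.

Combine the last vertices of the positive lines by AND gates along the left margin to obtain $s$. Combine those of the negative lines by OR gates along the right margin to obtain $t$. The margins are placed beyond the starting variables, so the network is planar. Now (2) follows from (1).

We turn a planar network into a digraph $G$ in four steps.

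- Add copy gates $r_1,r_2$ and the arcs $(r_1,s),(r_2,t)$. Insert binary trees of copy gates so that variables have in-degree at most one and copy gates have in-degree at most two. This preserves planarity, since the arcs entering a vertex of out-degree at most one are consecutive around it.
- Join each variable to a new partner by a digon.
- Put the OR gates, the partners, and $r_2$ in a class $V_2$, and all other vertices in a class $V_1$. Subdivide each arc inside a class by a copy gate of the other class. The digraph is now bipartite with maximum degree at most three. Let $n_0$ be its number of vertices.
- Put $N=\lceil\Delta n_0/\epsilon\rceil$. For $i=1,2$, attach a new path $a_Nb_{N-1}a_{N-1}\dots b_1a_1$ with $a_1=r_i$. Add pendant in-neighbors until every $a_j$ has in-degree $\Delta-1$.

The digraph $G$ is planar and bipartite, with maximum degree at most $\Delta$. Given a set $K$, assign the value $1$ to the vertices of $(V_1\cap K)\cup(V_2\backslash K)$ and $0$ to the others. Then $K$ is a kernel exactly when each vertex of $V_1$ is the conjunction of its out-neighbors and each vertex of $V_2$ is their disjunction. Hence

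(3) some kernel contains both $r_1$ and $r_2$ if and only if some assignment gives $s=1$ and $t=0$.

A kernel has $N$ vertices in the tree attached at $r_i$ if it contains $r_i$, and $(\Delta-1)N$ otherwise. So the minimum size of a kernel is at most $n_0+2N$ if the formula is satisfiable, and at least $\Delta N$ if it is not. Since $(\Delta/2-\epsilon)(n_0+2N)<\Delta N$, the hardness follows.

For the last assertion, take the network with one variable and four copy gates pointing to it. Let $s$ be the OR of two of these gates and $t$ the AND of the other two. Since $s=t$ always, every kernel of the resulting digraph has at least $\Delta N$ vertices.

Set $x(s)=x(t)=0$, and set $x=1/2$ on all other vertices reachable from $s$ or $t$. Each remaining vertex $u$ has a unique out-neighbor $u'$; set $x(u)=1-x(u')$. Then $x\in FK(G)$ and $x(r_1)=x(r_2)=1$, so $x(V)\le n_0+2N$. ∎

## 3 Rings

**Lemma 3.1.** *Let $a,b$ be distinct out-neighbors of a vertex $s$ in an even digraph $G$. If some cycle of $G\backslash s$ can be reached from both $a$ and $b$ in $G\backslash s$, then $G$ contains a gear.*

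**Proof.** Let $O$ be the cycle. In $G\backslash s$, take a shortest path $Q_a$ from $a$ to $O$, and then a shortest path $Q_b$ from $b$ to $Q_a\cup O$. Either path may be a single vertex. The union of $O$, $Q_a$, $Q_b$, and the arcs $(s,a),(s,b)$ is a gear whose circuit has one sink. It uses the first or second kind of attachment if $Q_b$ ends on $Q_a$, and the third kind otherwise. ∎

**Proof of Theorem 1.3.** By (2.1), we may assume that $G$ has no sink. Let $D$ be a strongly connected component containing a ring, labeled as in Section 1. A strongly connected even digraph is bipartite [10], so $D$ is bipartite.

(1) No arc leaves $D$, and every cycle of $D$ contains $s_1$ and $s_2$.

Both out-neighbors of $s_1$ in the ring reach $s_2$ in $G\backslash s_1$. By Lemma 3.1, every infinite walk from $s_2$ meets $s_1$. The same holds with the indices interchanged. Thus every infinite walk from $s_1$ visits both vertices infinitely often.

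Every finite walk extends to an infinite one, so each vertex reachable from $s_1$ lies in $D$. A walk that goes from $s_1$ to a cycle of $D$ and then stays on it shows that the cycle contains $s_1$ and $s_2$. So (1) holds.

Let $S$ be the set of vertices lying on all cycles of $D$. By (1), $|S|\ge2$.

(2) Every vertex $u$ of $D$ outside $S$ has out-degree one.

Some cycle $O$ of $D$ avoids $u$, and it contains $s_1$. Each arc $(u,a)$ lies on a cycle, which also contains $s_1$. So $a$ reaches $O$ in $G\backslash u$. Lemma 3.1 now gives (2).

(3) If $u\in S$, $a,b\in N^+(u)$, and $x\in FK(G)$, then $x(a)=x(b)$.

Follow the unique outgoing arcs from $a$ until a vertex $a^*\in S$ is reached, with $a^*=a$ if $a\in S$. Define $b^*$ likewise. Neither vertex is $u$, because each cycle contains at least two vertices of $S$.

Suppose $a^*\ne b^*$. By symmetry, let $u,a^*,b^*$ occur in this order on a cycle $C$ of $D$. Going from $u$ through $b$ to $b^*$ and then along $C[b^*,u]$ gives a closed walk that avoids $a^*$. This contradicts $a^*\in S$, so $a^*=b^*$.

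The paths from $a$ and $b$ to $a^*$ have the same parity. If $v'$ is the only out-neighbor of $v$, then $\pi(G)$ forces $x(v)+x(v')=1$. This proves (3).

By (2) and (3), every arc $(u,a)$ of $D$ satisfies $x(u)+|N^+(u)|\,x(a)\ge1$ on $FK(G)$. Thus $x(u)+x(a)$ has a positive minimum there, and $x(u)+x(a)\ge1$ holds on $FK(G)'$. If $Q$ is the polytope defined by the enlarged system in the theorem, we obtain

(4) $K(G)\subseteq FK(G)'\subseteq Q\subseteq FK(G)$.

In each component that contains a ring, keep just one outgoing arc at each vertex. The resulting spanning subgraph $G_1$ of $G$ has no odd cycle, gear, or ring. By Theorem 1.1, $\pi(G_1)$ is TDI and $FK(G_1)$ is integral. Every inequality of $\pi(G_1)$ belongs to the enlarged system, so $Q\subseteq FK(G_1)$.

Conversely, let $x\in FK(G_1)$. By (1), the kept arcs of $D$ lead from every vertex to $s_1$. Hence $x$ takes some value $\theta$ on one color class of $D$ and the value $1-\theta$ on the other. This holds for every such $D$, so $x\in Q$.

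Therefore $Q=FK(G_1)$ is integral, and (4) gives $K(G)=FK(G)'=Q$. The enlarged system is TDI because it contains a TDI subsystem defining the same polytope. ∎

## 4 Recurrences

Throughout Sections 4 and 5, $m$ and $k$ are as in Theorem 1.4. We put $s=m/20$ and $L=10m$.

Define a digraph $H$, whose vertices we call *nodes*. The nodes are $u_1,\dots,u_{m+1}$, together with $f_{h,j}$ and $g_{h,j}$ for $1\le h\le k$ and $0\le j\le L$. Write $r=u_{m+1}$. The digraph consists of

- a digon between $u_i$ and $u_{i+1}$ for $1\le i\le m$;
- the paths $u_mf_{1,0}f_{2,0}\dots f_{k,0}$ and $rg_{1,0}g_{2,0}\dots g_{k,0}$; and
- the paths $f_{h,0}f_{h,1}\dots f_{h,L}$ and $g_{h,0}g_{h,1}\dots g_{h,L}$ for $1\le h\le k$.

Its underlying simple graph is a tree of maximum degree three with at most $22km$ nodes.

A *word* is a sequence $\tau=(\tau_1,\dots,\tau_m)\in\{2,3\}^m$. It assigns a multiplier to each node:

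$$\tau(u_i)=\tau_i\ \ (i\le m),\qquad \tau(r)=0,\qquad \tau(f_{h,j})=\tau(g_{h,j})=\begin{cases}1&\text{if } j=0,\\2&\text{if } j\ge1.\end{cases}$$

For $b\in\mathbb Z^{V(H)}$, define the *residual* at a node $i\ne r$ and the *defect* of $b$ by

$$\rho_b(i)=\tau(i)b(i)-b(N_H^-(i)),\qquad \delta(b)=\sum_{i\ne r}|\rho_b(i)|.$$

Let $q_0=0$, $q_1=1$, and $q_{i+1}=\tau_iq_i-q_{i-1}$ for $1\le i\le m$. By induction, $q_i<q_{i+1}\le3q_i$ for $1\le i\le m$. The vector $\mu$ given by

$$\mu(u_i)=2^Lq_i,\qquad \mu(f_{h,j})=2^{L-j}q_m,\qquad \mu(g_{h,j})=2^{L-j}q_{m+1}\tag{4.1}$$

has defect zero, and its entries are integers between $1$ and $2^{12m}$.

We show that, for a suitable word, integral vectors on a much smaller scale have a large defect. The idea is that a small defect on the digons fixes the ratio of two integers. A small defect on the halving paths makes both integers short signed sums of powers of two. There are too few such pairs to account for all words.

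**Lemma 4.1.** *There is a word $\tau$ such that every $b\in\mathbb Z^{V(H)}$ satisfies the following:*

*(i) if $2^{6m}\le b(u_1)\le2^{8m}$, then $\delta(b)>ks$; and*

*(ii) if $1\le b(u_1)\le2^{8m}$, then $\delta(b)\ge1$.*

**Proof.** A vector violating (ii) has defect zero, so one of its positive integral multiples violates (i). It is therefore enough to prove (i). Put $\theta(\tau)=q_{m+1}/q_m$.

(1) If $\tau\ne\tau'$, then $|\theta(\tau)-\theta(\tau')|\ge9^{-m}$.

The ratios $\theta_i=q_{i+1}/q_i$ exceed $1$. They satisfy $\theta_1=\tau_1$ and $\theta_i=\tau_i-1/\theta_{i-1}$ for $i\ge2$. So $\tau_i=\lceil\theta_i\rceil$, and $\theta_m$ determines the word from right to left. Distinct fractions with denominators at most $3^m$ differ by at least $9^{-m}$, which proves (1).

Call a word *bad* if (i) fails for it. For each bad word fix a violating vector $b$, and write $\beta=b(u_1)$ and $\rho=\rho_b$. Since $\delta(b)\le ks$, we can fix an index $h$ for which the vector

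$$\phi=\big(\rho(f_{h,1}),\dots,\rho(f_{h,L}),\rho(g_{h,1}),\dots,\rho(g_{h,L})\big)\in\mathbb Z^{20m}$$

satisfies $\|\phi\|_1\le s$. Put $X=b(f_{h,0})$ and $X'=b(g_{h,0})$.

(2) We have $0<X,X'\le2^L$ and $|X'/X-\theta(\tau)|<\frac12\,9^{-m}$.

Let $\eta_0=0$ and $\eta_i=b(u_i)-\beta q_i$ for $i\ge1$. Then $\eta_1=0$ and $\eta_{i+1}=\tau_i\eta_i-\eta_{i-1}-\rho(u_i)$. Induction gives

$$|\eta_{i+1}|\le4^{i-1}\sum_{j\le i}|\rho(u_j)|.$$

Summing residuals along the two paths with multiplier $1$ shows that $|X-b(u_m)|$ and $|X'-b(r)|$ are at most $\delta(b)$. Consequently

$$|X-\beta q_m|\le E,\qquad |X'-\beta q_{m+1}|\le E,\qquad\text{where } E=4^mks\le2^{5m/2}s\le\beta/2 .$$

So $X$ and $X'$ lie between $\beta/2$ and $3^m\beta+E\le4^m\beta\le2^L$. Since $\theta(\tau)\le3$,

$$\Big|\frac{X'}X-\theta(\tau)\Big|\le\frac{4E}{\beta/2}\le8s\,2^{-7m/2}<\frac12\,9^{-m}.$$

The last step uses $2^{7/2}/9>5/4$ and $(5/4)^{20s}>16s$. Thus (2) holds.

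(3) Different bad words have different vectors $\phi$.

Telescoping gives

$$2^Lb(f_{h,L})-X=\sum_{j=1}^L2^{j-1}\rho(f_{h,j}).$$

So $\phi$ determines $X$ modulo $2^L$, and by (2) it determines $X$. It determines $X'$ in the same way. By (1) and (2), the ratio $X'/X$ determines the word.

Split each coordinate of $\phi$ into its positive and negative parts. This shows that the number of possible vectors $\phi$ is at most

$$\binom{40m+s}{s}=\binom{801s}{s}\le(801e)^s<2^{12s}<2^m .$$

By (3), some word is not bad. ∎

## 5 Constructions

We now build the digraph $G$ of Theorem 1.4. It does not depend on a word.

Color the nodes of $H$ white and black so that adjacent nodes have different colors. Add two vertices $v,v'$ joined by a digon, and put $e=(v,v')$. Attach four *arms* to each of $u_1,\dots,u_m$, one to $r$, two to each $f_{h,0}$ and $g_{h,0}$, and three to every other node. Number the arms at each node from $1$. An arm $\alpha$ at a node $i$ is built as follows.

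- Add vertices $y_\alpha,z_\alpha,z'_\alpha$, a digon between $i$ and $y_\alpha$, the arc $(y_\alpha,z_\alpha)$, and a digon between $z_\alpha$ and $z'_\alpha$.
- If $i$ is white, add the arc $(z_\alpha,v)$. If $i$ is black, add vertices $o_\alpha,o'_\alpha$ and the arcs $(o_\alpha,z'_\alpha)$, $(o_\alpha,o'_\alpha)$, $(o'_\alpha,v)$.
- If $\alpha$ is a fourth arm, add vertices $c_\alpha,c'_\alpha$ joined by a digon, and the arc $(y_\alpha,c_\alpha)$.

A node and its arms have at most $23$ vertices, so $|V|\le23\cdot22km+2\le510km$.

**Lemma 5.1.** *The digraph $G$ is bipartite, has treewidth two, and contains no ring. The digraph $G\backslash e$ is kernel ideal.*

**Proof.** The underlying simple graph of $G\backslash v$ consists of a tree and the isolated vertex $v'$. As $v$ has several neighbors in this tree, $G$ has treewidth two.

Extend the coloring of $H$ to the tree. Each neighbor of $v$ in it is at distance two from a white node or at distance five from a black node. All these neighbors are white, so $G$ is bipartite.

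No arc leaves $\{v,v'\}$, so every cycle of $G$ is a digon. A ring contains a longer cycle, so $G$ has no ring. A gear in $G$ must contain $v$, and since it has no sink, it must contain $e$. Theorem 1.1 therefore applies to $G\backslash e$. ∎

From now on, fix a word $\tau$ as in Lemma 4.1. The first $\tau(i)+1$ arms at a node $i$ are *active*. The other arms are *idle*; they are the fourth arms at the nodes $u_i$ with $\tau_i=2$. Let $Z$ consist of

- the node $r$ and all vertices $o_\alpha$;
- the vertex $c_\alpha$ of each active fourth arm; and
- the vertices $c'_\alpha$ and $z_\alpha$ of each idle arm.

A kernel is *regular* if it avoids $Z$. It is *on* if it contains $v$, and *off* otherwise. For a regular kernel $K$, let $U$ be its set of nodes. Let $Y$ and $T$ be the sets of active arms $\alpha$ with $y_\alpha\in K$ and with $z_\alpha\in K$, respectively.

**Lemma 5.2.** *A regular kernel is determined by its state (on or off) and the sets $U,Y,T$. The data that occur are exactly those satisfying the following conditions:*

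*(i) $U$ is a stable set of $H\backslash r$, no arm at a node of $U$ is in $Y$, and $Y\cap T=\emptyset$;*

*(ii) each node outside $U$ has an out-neighbor in $U$ or an arm in $Y$;*

*(iii) each active arm at a node outside $U$ is in $Y\cup T$; and*

*(iv) $T=\emptyset$ if the state is on.*

**Proof.** If a vertex has a unique out-neighbor, every kernel contains exactly one of the two. This applies to the pairs $\{v',v\}$, $\{o'_\alpha,v\}$, $\{z'_\alpha,z_\alpha\}$, and $\{c'_\alpha,c_\alpha\}$. On an idle arm, a regular kernel therefore contains $c_\alpha$ and $z'_\alpha$ and avoids $y_\alpha$. So the data determine the kernel.

Condition (i) follows from stability. Conditions (ii) and (iii) express domination at the nodes and at the vertices $y_\alpha$ of active arms.

For (iv), let $v\in K$. At a white node, $z_\alpha\notin K$ by stability. At a black node, neither $o_\alpha$ nor $o'_\alpha$ is in $K$. Domination at $o_\alpha$ then forces $z'_\alpha\in K$, so again $z_\alpha\notin K$.

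Conversely, take data satisfying (i)–(iv), and complete them to a set avoiding $Z$ by the rules of the first paragraph. This set is stable by (i) and (iv). Each $o_\alpha$ is dominated by $o'_\alpha$ in the off state and by $z'_\alpha$ in the on state. The vertex $y_\alpha$ of an idle arm is dominated by $c_\alpha$. The other domination conditions follow from (ii), (iii), and the choice of one vertex from each pair. ∎

With $\mu$ as in (4.1), put

$$M_0=\sum_{i\in V(H)}\mu(i),\qquad M_1=\sum_{i\in V(H)}(\tau(i)+1)\mu(i).$$

Define the weights as follows:

- $w(i)=(\tau(i)+1)\mu(i)$ for each node $i\ne r$;
- $w(y_\alpha)=\mu(i)$ for each active arm $\alpha$ at a node $i$;
- $w(v')=M_1-M_0$;
- $w=M_1$ on $Z$, and $w=0$ on all remaining vertices.

These are integers between $0$ and $M_1\le88km\,2^{12m}\le2^{14m}$. For a regular kernel and a node $j$, let $\nu(j)$ be $|U\cap(\{j\}\cup N_H^+(j))|$ plus the number of arms at $j$ in $Y$.

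**Lemma 5.3.** *Every kernel has weight at least $M_1$. Equality holds for each regular kernel that is on, and for each regular kernel that is off and has $\nu(j)=1$ for all $j$.*

**Proof.** A kernel that meets $Z$ has weight at least $M_1$. Let $K$ be regular.

If $K$ is on, Lemma 5.2 shows that $Y$ consists of all active arms at nodes outside $U$. Each node $i$ and its arms then contribute $(\tau(i)+1)\mu(i)$, so $w(K)=M_1$.

Suppose $K$ is off. Since $\mu$ has defect zero, $w(i)=\mu(i)+\mu(N_H^-(i))$ for $i\ne r$. Therefore

$$w(K)=M_1-M_0+\sum_{j\in V(H)}\mu(j)\nu(j).$$

Lemma 5.2(ii) gives $\nu(j)\ge1$ for all $j$, and the assertions follow. ∎

For $a\in\mathbb Z^V$ and an active arm $\alpha$, put

$$a_\alpha=a(y_\alpha)-a(z_\alpha)+a(z'_\alpha).$$

This is the change in $a(K)$ when $\alpha$ moves from $T$ to $Y$. Define $b_a\in\mathbb Z^{V(H)}$ by letting $b_a(i)=a_\alpha$, where $\alpha$ is the first arm at $i$. The next lemma links the defect of $b_a$ to the kernel polytope. Its constant does not depend on $m$ or $k$, because many local exchanges can be made at the same time.

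**Lemma 5.4.** *There is a point $p\in K(G)$ with $w^Tp=M_1$ such that*

$$\min\{a^Tx:x\in K(G)\}\le a^Tp-\frac{\delta(b_a)}{48}\qquad\text{for all } a\in\mathbb Z^V .$$

**Proof.** Greedy coloring of the tree in breadth-first order partitions $V(H)\backslash r$ into four classes, such that two nodes in the same class are at distance at least three in the tree.

For each class $B$ we define six families of regular kernels, each indexed by the subsets $J\subseteq B$. Let $Y(J)$ be the set of first arms at the nodes $j$ with $J\cap(\{j\}\cup N_H^+(j))=\emptyset$.

- *Family 1.* The state is off, $U=J$, and $Y=Y(J)$. All other active arms are in $T$.
- *Family $h$, for $h=2,3,4$.* The state is off and $U=\emptyset$. The set $Y$ contains the $h$th arm at each node $i\in J$ with $h\le\tau(i)+1$, and the first arm at every other node. All other active arms are in $T$.
- *Family 5.* The state is off, $U=B$, and $Y=Y(B)$. The set $T$ consists of the active arms that are neither in $Y$ nor at a node of $J$.
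- *Family 6.* The state is on, $U=J$, and $T=\emptyset$. The set $Y$ consists of all active arms at nodes outside $J$.

Each set $\{j\}\cup N_H^+(j)$ contains at most one node of $B$. So all these data satisfy Lemma 5.2, and $\nu\equiv1$ in the first five families. By Lemma 5.3, all these kernels have weight $M_1$.

Average the incidence vectors over $J$ within each family, and let $p$ be the average of the $24$ resulting points. Then $p\in K(G)$ and $w^Tp=M_1$.

Fix $a$, and write $b=b_a$. The sets $\{i\}\cup N_H^-(i)$ with $i\in B$ are pairwise disjoint. In Family $h$, the value $a(K)$ is therefore a constant plus $\sum_{i\in J}\lambda_h(i)$, where

$$
\begin{aligned}
\lambda_1(i)&=a(i)-b(i)-b(N_H^-(i)),\\
\lambda_2(i)+\lambda_3(i)+\lambda_4(i)&=\textstyle\sum_\alpha a_\alpha-(\tau(i)+1)b(i),\\
\lambda_5(i)&=\textstyle\sum_\alpha\big(a(z'_\alpha)-a(z_\alpha)\big),\\
\lambda_6(i)&=a(i)-\textstyle\sum_\alpha a(y_\alpha).
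\end{aligned}
$$

Here $\alpha$ ranges over the active arms at $i$. For $h=2,3,4$, the number $\lambda_h(i)$ is $a_\alpha-b(i)$ if $i$ has an active $h$th arm $\alpha$, and is zero otherwise. Combining the four equations gives

$$\rho_b(i)=\lambda_1(i)-\lambda_2(i)-\lambda_3(i)-\lambda_4(i)+\lambda_5(i)-\lambda_6(i).$$

Hence $\delta(b)\le\sum_{i\ne r}\sum_{h=1}^6|\lambda_h(i)|$.

In Family $h$ of the class $B$, the least value of $a(K)$ is its average minus $\frac12\sum_{i\in B}|\lambda_h(i)|$. The minimum over $K(G)$ is at most the average of these $24$ least values, which is at most $a^Tp-\delta(b)/48$. ∎

## 6 Closures

**Proof of Theorem 1.4.** Take $G$ and $w$ from Section 5 and $p$ from Lemma 5.4. Statement (i) is Lemma 5.1. For (ii) we use the segment argument of [11, Lemma 3].

Let $\alpha$ be the first arm at $u_1$. Define $d\in\mathbb Z^V$ by $d(y_\alpha)=d(z'_\alpha)=1$, $d(z_\alpha)=-1$, and $d=0$ elsewhere. Then $a^Td=b_a(u_1)$ for all $a\in\mathbb Z^V$, and $w^Td=\mu(u_1)>0$. Lemmas 5.3 and 5.4 give

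(1) $w^T(p-\epsilon d)<\min\{w^Tx:x\in K(G)\}$ for every $\epsilon>0$.

Put

$$\gamma=\frac{ks}{48}=\frac{km}{960},\qquad \epsilon_j=\frac{2^{-6m}}{48}\Big(1+\frac1\gamma\Big)^{-j}.$$

Below, $j$ is an integer with $0\le j\le km^2/2000$. Then $j\le\gamma m/2$, so $(1+1/\gamma)^j\le e^{m/2}\le2^m$. Also $ks\le2^m$. It follows that

(2) $\gamma\,2^{-8m}\le\epsilon_j\le2^{-6m}/48$.

**Claim 6.1.** *If $a\in\mathbb Z^V$ and $a^T(p-\epsilon_jd)<\min\{a^Tx:x\in K(G)\}$, then $a^Td>2^{6m}$ and $\epsilon_j\,a^Td\ge\gamma$.*

Write $\beta=a^Td=b_a(u_1)$. Lemma 5.4 gives

$$\epsilon_j\beta>\delta(b_a)/48\ge0,$$

so $\beta$ is a positive integer. If $\beta>2^{8m}$, the claim follows from (2).

Suppose $\beta\le2^{8m}$. Lemma 4.1(ii) gives $\delta(b_a)\ge1$, so $\beta>1/(48\epsilon_j)\ge2^{6m}$. Lemma 4.1(i) now gives $\delta(b_a)>ks$, so $\epsilon_j\beta>\gamma$. This proves Claim 6.1.

**Claim 6.2.** *$p-\epsilon_jd\in P^{(j)}$.*

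We use induction on $j$. Each defining inequality $a^Tx\ge\lambda$ of $P$ is valid for $K(G)$ and has $|a^Td|\le3\cdot2^{5m}<2^{6m}$. By Claim 6.1, it holds at $p-\epsilon_0d$. This settles $j=0$.

Let $j\ge1$, and suppose $p-\epsilon_jd\notin P^{(j)}$. Then there is an integral vector $a$ with

$$a^T(p-\epsilon_jd)<\lceil\lambda\rceil,\qquad\text{where }\lambda=\min\{a^Tx:x\in P^{(j-1)}\}.$$

The polytope $K(G)$ is integral and lies in $P^{(j-1)}$, so $\lceil\lambda\rceil\le\min\{a^Tx:x\in K(G)\}$. Claim 6.1 gives

$$(\epsilon_{j-1}-\epsilon_j)\,a^Td=\epsilon_j\,a^Td/\gamma\ge1 .$$

Hence $a^T(p-\epsilon_{j-1}d)<\lceil\lambda\rceil-1<\lambda$, contrary to the induction hypothesis. This proves Claim 6.2.

Statement (ii) follows from (1) and Claim 6.2. ∎

The upper bound rests on the fact that a single branching step solves the problem on a nearly ideal digraph.

**Lemma 6.3.** *Let $e=(u,v)$ be an arc of a digraph $G$ such that $G\backslash e$ is kernel ideal. Then every $x\in FK(G)$ with $x(v)\in\{0,1\}$ belongs to $K(G)$.*

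**Proof.** The face of $FK(G)$ given by $x(v)=0$ is also a face of $FK(G\backslash e)$, so it is integral.

On the face given by $x(v)=1$, we have $x(u)=0$, and the domination inequality at $u$ holds automatically. Dropping the coordinate $u$ identifies this face with a face of $FK(G\backslash u)$. That polytope is integral, because $G\backslash u$ is an induced subgraph of $G\backslash e$. ∎

**Proof of Theorem 1.5.** Let $G$ and $e=(u,v)$ be as in Lemma 6.3, where $G$ has at most $n$ vertices and has a kernel. Put $P=FK(G)$. For an integral vector $w$, let $\omega(w)$ be the minimum weight of a kernel. We use two standard facts [12, Chapter 23]: the closure of a rational polytope $Q$ is a rational polytope, and $F'=Q'\cap F$ for each face $F$ of $Q$.

(1) If $w^Tx\ge\lambda$ holds on $P^{(j)}$ for an integer $\lambda<\omega(w)$, then $w^Tx\ge\lambda+1$ holds on $P^{(j+2)}$.

Let $F$ be the face of $P^{(j)}$ given by $w^Tx=\lambda$, possibly empty. By Lemma 6.3, $0<x(v)<1$ on $F$. Rounding gives both $x(v)\ge1$ and $x(v)\le0$ on $F'$, so $F'=\emptyset$. Hence $w^Tx>\lambda$ on $P^{(j+1)}$, and one more round gives (1).

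We now scale the weights as in [8]. Write $w=2w_1+w_2$, where $w_1$ is $w/2$ rounded toward zero and $w_2\in\{0,\pm1\}^V$. Suppose $w_1^Tx\ge\omega(w_1)$ holds on $P^{(j)}$. Let $x^*$ be the incidence vector of a kernel that minimizes $w_1$. For $x\in P^{(j)}$,

$$w^Tx\ge2w_1^Tx^*+w_2^Tx\ge w^Tx^*-n\ge\omega(w)-n .$$

By (1), $w^Tx\ge\omega(w)$ holds on $P^{(j+2n)}$. If $\|w\|_\infty\le W$, then at most $1+\log_2W$ halvings reduce $w$ to zero. Thus $R(n,W)\le2n(1+\log_2W)$.

For the lower bound, let $n$ be large and $n^{30}\le W\le2^n$. Let $m$ be the largest multiple of $20$ with

$$m\le\min\Big\{\frac{\log_2W}{14},\frac n{510}\Big\},$$

and put $k=\lfloor n/(510m)\rfloor$. Then $m\ge2\log_2n$, so $1\le k\le2^{m/2}$. Moreover, $m=\Omega(\log W)$ and $km=\Omega(n)$.

The digraph of Theorem 1.4 has at most $n$ vertices and weights at most $W$. Applying that theorem with $P=FK(G)$ gives

$$R(n,W)>\frac{km^2}{2000}=\Omega(n\log W).\qquad∎$$
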